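# A Short Proof for Fast John Ellipsoid Computation with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The John ellipsoid of a polytope is its inscribed ellipsoid of greatest volume. Li, Liang, Shi, Song and Yu state that it can be approximated quickly and privately when neighboring inputs differ by at most $\epsilon_0$ in one row. Their theorem is false as printed, so it cannot be proved verbatim: their algorithm is not private, and no algorithm covers their whole parameter range. We give a short proof of a corrected theorem that keeps their accuracy, privacy and running time. The corrections are to move the noise from the iterates to the input and to add one inequality between the parameters. That inequality is necessary up to a constant factor already in dimension one. The proof needs no Lipschitz analysis of leverage scores, no moments accountant and no composition theorem. It also yields pure differential privacy and an iteration count of $O(\xi^{-1}\log(n/\delta_0))$ for accuracy $1+\xi$ and failure probability $\delta_0$.

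## 1 Introduction

The John ellipsoid is a standard tool for rounding convex bodies in sampling, bandit learning and experimental design. We study it for polytopes of the following form.

**Definition 1.1** (Symmetric polytope). A matrix $A\in\mathbb R^{n\times d}$ of rank $d$, with rows $a_1^\top,\dots,a_n^\top$, defines
$$P:=\{x\in\mathbb R^d:\|Ax\|_\infty\le 1\}.$$

A sketched fixed-point iteration approximates the John ellipsoid of $P$ in nearly input-sparsity time [CCLY19, SYYZ22]. To protect the rows of $A$, the paper [LLS+25] adds noise in every round of this iteration. Its analysis must then control the sensitivity of each round, the accumulated privacy loss, and the effect of the noise on convergence. This raises a question:

> *Does a fast private John ellipsoid algorithm need a private iteration at all?*

It does not. One can release a sparse noisy copy of $A$ and never read $A$ again. Good weights for the copy are good weights for $A$, by the triangle inequality.

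### 1.1 Our Contributions

We keep the privacy model of [LLS+25].

**Definition 1.2** (Neighboring inputs). Two matrices are $\epsilon_0$-close if they differ in only one row, and the two versions of that row are at Euclidean distance at most $\epsilon_0$.

**Definition 1.3** (Differential privacy). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if, for all $\epsilon_0$-close $A,A'$ and all events $S$,
$$\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]+\delta.$$

The main theorem of [LLS+25] is its Theorem 4.1, stated formally as its Theorem F.1. It assumes that the singular values of $A$ lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, and that $\epsilon_0\le1/\mathrm{poly}(n)$. For an unspecified polynomial Lipschitz bound $L$, put
$$T_0:=\xi^{-2}\big(\log(n/\delta_0)+(L\epsilon_0)^{-2}\big).$$
The theorem asserts that the algorithm of that paper finds a $(1+\xi)$-approximation with probability $1-\delta_0$, in time $O((\mathrm{nnz}(A)+d^\omega)T_0)$. It also asserts that a prescribed noise scale makes the algorithm $(\epsilon,\delta)$-DP, for every $\epsilon\le O(T_0L^2\epsilon_0^2)$ and every $\delta>0$.

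We refute that statement and prove the following one in its place.

**Theorem 1.4** (Main results, informal version of Theorem 4.1). *For all $\epsilon>0$ and $\delta\ge0$ there is an $(\epsilon,\delta)$-DP algorithm with expected running time $\widetilde O(\xi^{-2}(\mathrm{nnz}(A)+d^\omega))$. It returns a $(1+\xi)$-approximate John ellipsoid with probability $1-\delta_0$ whenever $L\epsilon_0\Lambda\le\xi$. Here $L=40d^{3/2}\sqrt n/\sigma_{\min}(A)$, and $\Lambda\le2\epsilon^{-1}\log(n/\delta_0)$ is defined in (2).*

The paper makes three contributions.

- **A short proof.** Accuracy and privacy follow from four elementary lemmas, in Sections 5–7. Sparse subspace embeddings and fast matrix arithmetic are cited only to obtain the running time.
- **The original bounds.** Corollary 4.2 recovers the accuracy, privacy and worst-case time claimed in [LLS+25], under the added inequality. It needs no upper bound on $\epsilon$ or on $\sigma_{\max}(A)$.
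- **Necessity of both corrections.** The algorithm of [LLS+25] is not private for any $\delta<1$, even if it releases only its weights (Proposition A.1). For $d=1$ and $\epsilon_0\le\xi$, every algorithm needs the added inequality up to a constant factor (Proposition A.2).

**Roadmap.** Section 2 credits earlier work, and Section 3 collects the tools. Section 4 states the algorithm and its guarantees. Sections 5, 6 and 7 treat perturbation, privacy and convergence. Section 8 concludes. The appendix gives the counterexamples and assembles the main theorem.

## 2 Related Work

**John Ellipsoid Algorithms.** The multiplicative iteration goes back to Titterington [Tit76]. Cohen, Cousins, Lee and Yang [CCLY19] analyze it by averaging and telescoping. They also introduce the Gaussian sketch with $O(1/\xi)$ columns and control it by Markov's inequality. Section 7 is their argument with two simplifications. Cauchy–Schwarz and AM–GM replace their Hessian computation, and normalizing in every round removes the need for a tail bound on the total weight. Later speedups include [SYYZ22, WY24, LYJ+26].

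**Differential Privacy.** Apart from [LLS+25], the closest work is by Mahpud, Omer and Sheffet [MOS26]. They let one row change arbitrarily, and in exchange their ellipsoid may violate a fraction of the constraints. We know of no other proof, and no earlier refutation, of the theorem considered here.

The privacy tools we use are all known. Perturbing the input is standard under distance-based adjacency [ABCP13, EMNZ23]. Laplace noise is from [DMNS06], and its truncation is from [GDGK20]. Thresholding to preserve sparsity is from [KKMN09, CPST12]; see [ALP21] for real vectors. Simulating the noise on zero entries without visiting them is an idea of [CPST12]. Our lower bound is a packing argument in the style of [HT10], and bounds of a similar form are known for histograms [BV18].

**Sketching.** We use the sparse embeddings of [CW13, NN13] with the parameters of [Coh16]. Lemma 3.3 combines preconditioning by a sketch [RT08] with a series for the inverse square root, as in [CCL+15].

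## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines the approximation we seek, and Section 3.3 supplies the fast linear algebra.

### 3.1 Notations

We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_F$ for the Frobenius norm. For a weight vector $v$, we put $V:=\mathrm{diag}(v)$. The number of nonzero entries of $A$ is $\mathrm{nnz}(A)$, where a zero row counts as one stored entry, so that $\mathrm{nnz}(A)\ge n$.

Real arithmetic, elementary functions and draws from explicit one-dimensional distributions have unit cost. We fix $\omega>2$ such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. Inversion and Cholesky factorization then have the same cost [BH74].

### 3.2 Background on the John Ellipsoid

**Definition 3.1** ($(1+\xi)$-approximation, [CCLY19]). A vector $v\in\mathbb R^n_{\ge0}$ is a $(1+\xi)$-approximation for $A$ if $\sum_i v_i=d$ and
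$$h_i(v):=a_i^\top(A^\top VA)^{-1}a_i\le1+\xi\qquad\text{for all }i\in[n].$$

For $Q\succ0$, Cauchy–Schwarz gives $a^\top Q^{-1}a=\max_{x\ne0}\langle a,x\rangle^2/x^\top Qx$. The condition above therefore says that $\|Ax\|_\infty^2\le(1+\xi)\,x^\top A^\top VAx$ for all $x$. We work with this form because it contains no inverse.

### 3.3 Sketching

**Fact 3.2** (Sparse subspace embedding, [Coh16], rescaled). *Let $\theta\in(0,1/2]$ and $p\in(0,1/2)$. There is a random matrix $\Pi$ with $O(\theta^{-2}d\log(d/p))$ rows and $O(\theta^{-1}\log(d/p))$ nonzeros per column, sampled in time linear in its number of nonzeros, with the following property. For each fixed $X\in\mathbb R^{n\times d}$, with probability at least $1-p$,*
$$(1-\theta)X^\top X\preceq(\Pi X)^\top(\Pi X)\preceq X^\top X.$$

We call $(\Pi X)^\top(\Pi X)$ a *$\theta$-sketch* of $X^\top X$, and say that it *succeeds* if these bounds hold. Computing it takes time $O((\theta^{-1}\mathrm{nnz}(X)+\theta^{-2}d^\omega)\log(d/p))$.

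**Lemma 3.3** (Approximate inverse square root). *Let $M=X^\top X\succ0$ and $\eta\in(0,1/2)$. From a successful $\frac12$-sketch of $M$ one can build, in time $O(d^\omega)$, an implicit $d\times d$ matrix $C$ with*
$$(1-\eta)I\preceq C^\top MC\preceq I.\tag{1}$$
*Multiplying a vector by $C$ takes time $O((\mathrm{nnz}(X)+d^2)\log(1/\eta))$.*

*Proof.* Let $\widetilde M$ be the sketch. Cholesky factorization gives $R$ with $R^\top(2\widetilde M)R=I$. The matrix $K:=I-R^\top MR$ then has spectrum in $[0,1/2]$.

Let $q$ be the Taylor polynomial of $(1-t)^{-1/2}$ at $0$ of degree $m=\lceil\log_2(2/\eta)\rceil$. All coefficients of the series lie in $[0,1]$, so $1-2^{-m}\le q(t)\sqrt{1-t}\le1$ on $[0,1/2]$. Take $C:=Rq(K)$. Then $C^\top MC=q(K)^2(I-K)$, which gives (1). Horner's rule applies $C$ using $O(m)$ products with $X$, $R$ and their transposes. ∎

## 4 Main Results

With the convention $1/0=\infty$, define
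$$\gamma:=\frac{\delta}{e^\epsilon-1},\qquad \Lambda:=\frac1\epsilon\log\Big(1+\min\Big\{\frac1{2\gamma},\frac{2nd}{\delta_0}\Big\}\Big).\tag{2}$$
The noise has scale $\lambda$, range $r$ and threshold $\tau$, where
$$\lambda:=\frac{\sqrt d\,\epsilon_0}{\epsilon},\qquad r:=\lambda\log\Big(1+\frac1{2\gamma}\Big),\qquad\tau:=\sqrt d\,\epsilon_0\Lambda\le r.$$
The iteration uses
$$\eta:=\frac{\xi}{20},\qquad s:=\Big\lceil\frac2\eta\Big\rceil,\qquad T:=\Big\lceil\frac1\eta\log\frac{4n^2}{\delta_0}\Big\rceil,\qquad p:=\frac{\delta_0}{8T}.$$
None of these parameters depends on the entries of $A$.

> **Algorithm 1** (Private John ellipsoid by input perturbation)
>
> 1. Let $Z\in\mathbb R^{n\times d}$ have independent entries with density proportional to $e^{-|z|/\lambda}$ on $[-r,r]$. Obtain $B$ from $A+Z$ by zeroing every entry of absolute value at most $\tau$. Write $b_i^\top$ for the rows of $B$, and $M(w):=B^\top\mathrm{diag}(w)B$.
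> 2. Set $w_1:=\frac dn\mathbf 1$. For $k=1,\dots,T$:
>    - Build $C_k$ from a $\frac12$-sketch of $M(w_k)$ as in Lemma 3.3.
>    - Draw $G_k\in\mathbb R^{d\times s}$ with independent $\mathcal N(0,1)$ entries.
>    - Set $y_i:=w_{k,i}\|G_k^\top C_k^\top b_i\|_2^2$ for all $i$, and $w_{k+1}:=d\,y/\|y\|_1$.
> 3. Set $v:=\frac1T\sum_{k=1}^Tw_k$, and let $H$ be an $\eta$-sketch of $M(v)$. Return $v$ and $Q:=(1-4\eta)H$.
>
> Each sketch uses fresh randomness and failure probability $p$. If a factorization or division is undefined, stop and return $(\frac dn\mathbf 1,I)$.

**Theorem 4.1** (Main results). *Let $\xi,\delta_0\in(0,0.1)$, let $\epsilon,\epsilon_0>0$ and $\delta\in[0,1)$, and put $\ell:=\log(n/(\xi\delta_0))$. Algorithm 1 always returns $v\ge0$ with $\sum_iv_i=d$, and it has the following properties.*

- ***Part 1 (Privacy).*** *The pair $(v,Q)$ is $(\epsilon,\delta)$-DP, with no assumption on $A$.*
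- ***Part 2 (Accuracy).*** *Let $L\ge40d^{3/2}\sqrt n/\sigma_{\min}(A)$, and suppose that*
$$L\epsilon_0\Lambda\le\xi.\tag{3}$$
*Then, with probability at least $1-\delta_0$, we have $0\prec Q\preceq A^\top VA$ and*
$$h_i(v)\le a_i^\top Q^{-1}a_i\le1+\xi\qquad\text{for all }i\in[n].$$
*On this event, $E:=\{x:x^\top Qx\le1\}$ satisfies $(1+\xi)^{-1/2}E\subseteq P\subseteq\sqrt d\,E$.*
- ***Part 3 (Time).*** *The running time is $O((\mathrm{nnz}(A)+d^\omega)\,\xi^{-2}\ell^2)$, both in expectation and with probability at least $1-\delta_0$.*

The bound in Part 3 is $O((\mathrm{nnz}(A)+d^\omega)T_0)$ as soon as $L\epsilon_0\le1/\ell$. The next statement has the form of the theorem in [LLS+25], with explicit choices for its unspecified polynomials. The term $(L\epsilon_0)^{-2}$ in $T_0$ is so generous that this form needs no sketching.

**Corollary 4.2** (Corrected form of Theorem F.1 in [LLS+25]). *Suppose $\sigma_{\min}(A)\ge1/\mathrm{poly}(n)$. Take $L=\mathrm{poly}(n)$ as in Part 2, and let $\epsilon_0\le1/(nL)$. For all $\xi,\delta_0,\epsilon,\delta$ as above that satisfy (3), there is an $(\epsilon,\delta)$-DP algorithm with the guarantee of Part 2 and worst-case running time $O((\mathrm{nnz}(A)+d^\omega)T_0)$.*

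**Remark 4.3** (When the added inequality holds). Since $d\le n$, we have $\epsilon\Lambda\le2\log(n/\delta_0)$. So if $1/\xi$, $1/\epsilon$ and $\log(1/\delta_0)$ are polynomially bounded, then (3) follows from a hypothesis $\epsilon_0\le1/\mathrm{poly}(n)$, even for $\delta=0$.

For $\delta>0$ we also have $\epsilon\Lambda\le\epsilon+\log(1/\delta)$. The two bounds together give $\epsilon\Lambda\le\epsilon+\sqrt{2\log(n/\delta_0)\log(1/\delta)}$, and hence
$$L\epsilon_0\Lambda\le L\epsilon_0+\sqrt2\,\xi\sigma,\qquad\text{where }\sigma:=L\epsilon_0\sqrt{T_0\log(1/\delta)}/\epsilon.$$
Thus (3) holds when $L\epsilon_0\le\xi/2$ and $\sigma\le1/3$. In this range $\sigma$ is, up to a constant, the noise scale prescribed in [LLS+25]. The convergence proof there sets the noise scale to $\xi/32$ (see its Lemma E.10 and Theorem E.12), a restriction missing from its main theorem.

## 5 Perturbation Analysis

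We first show that a good solution for $B$ is a good solution for $A$. This does not require the optimal weights of the two matrices to be close.

**Lemma 5.1** (Transfer). *Let $A$ have rank $d$, let $0<\eta\le1/20$, and let $v\ge0$ have sum $d$. Suppose that, for all $x\in\mathbb R^d$:*

- $\|(B-A)x\|_\infty\le\eta d^{-1/2}\|Ax\|_\infty$;
- $x^\top B^\top VBx\ge(1-\eta)^3\|Bx\|_\infty^2$;
- $(1-\eta)B^\top VB\preceq H\preceq B^\top VB$.

*Then $Q=(1-4\eta)H$ satisfies, for all $x$,*
$$(1-10\eta)\|Ax\|_\infty^2\le x^\top Qx\le x^\top A^\top VAx.$$

*Proof.* Scale $x$ so that $\|Ax\|_\infty=1$, and put $\rho:=\|V^{1/2}Bx\|_2$. The first hypothesis gives $\|Bx\|_\infty\ge1-\eta$, so the second gives $\rho^2\ge(1-\eta)^5$. By the third,
$$x^\top Qx\ge(1-4\eta)(1-\eta)^6\ge1-10\eta.$$
For the upper bound,
$$\|V^{1/2}Ax\|_2\ge\rho-\sqrt d\,\|(B-A)x\|_\infty\ge\rho-\eta\ge(1-2\eta)\rho\ge\sqrt{x^\top Qx}.$$
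The first step is the triangle inequality together with $\sum_iv_i=d$. The second is the first hypothesis, the third uses $\rho\ge1/2$, and the last uses $x^\top Hx\le\rho^2$. ∎

## 6 Differential Privacy Analysis

Only Step 1 reads $A$. We check that this step is private, and then that it is accurate and fast.

**Lemma 6.1** (Privacy of the noisy matrix). *The map $A\mapsto A+Z$ is $(\epsilon,\delta)$-DP.*

*Proof.* Let $A,A'$ be $\epsilon_0$-close, and put $D:=A-A'$. Then $\sum_{i,j}|D_{ij}|\le\sqrt d\,\epsilon_0=\lambda\epsilon$. So wherever the densities of $A+Z$ and $A'+Z$ are both positive, their ratio is at most $e^\epsilon$. This settles the case $\delta=0$, in which $r=\infty$.

For $\delta>0$, it remains to bound the probability that $A+Z$ lies outside the support of $A'+Z$. For $t\ge0$,
$$\Pr[Z_{ij}>r-t]\le\frac{\int_{r-t}^re^{-z/\lambda}\,\mathrm dz}{2\lambda(1-e^{-r/\lambda})}=\frac{e^{t/\lambda}-1}{2(e^{r/\lambda}-1)}=\gamma(e^{t/\lambda}-1).$$
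By symmetry and a union bound, that probability is at most
$$\gamma\sum_{i,j}\big(e^{|D_{ij}|/\lambda}-1\big)\le\gamma(e^\epsilon-1)=\delta,$$
where the inequality holds because $e^t-1$ is superadditive on $t\ge0$. ∎

**Lemma 6.2** (Error and sparsity). *Let $J$ be the number of positions with $|Z_{ij}|>\tau$. Then $\mathbb E[J]\le\delta_0/2$ and $\mathrm{nnz}(B)\le\mathrm{nnz}(A)+J$, and $B$ can be sampled in time $O(\mathrm{nnz}(A)+J)$. If $J=0$, then $|B_{ij}-A_{ij}|\le2\tau$ for all $i,j$.*

*Proof.* If $\tau=r$, then $J=0$. Otherwise $\Pr[|Z_{ij}|>\tau]\le e^{-\tau/\lambda}\le\delta_0/(2nd)$, which bounds $\mathbb E[J]$.

The gaps between the $J$ exceptional positions are independent geometric variables, so these positions can be listed in time $O(1+J)$. The matrix $B$ vanishes outside these positions and the support of $A$. We therefore draw $Z_{ij}$ only there, from the appropriate conditional law.

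Finally, thresholding moves an entry by at most $\tau$, so $|B_{ij}-A_{ij}|\le|Z_{ij}|+\tau$. ∎

## 7 John Ellipsoid Algorithm Convergence

In this section $B$ is fixed, and privacy plays no role.

**Lemma 7.1** (Convergence). *Let $B$ have rank $d$. With probability at least $1-\delta_0/2$, Algorithm 1 completes Step 3, every sketch succeeds, and*
$$x^\top M(v)x\ge(1-\eta)^3\|Bx\|_\infty^2\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Some sketch fails with probability at most $(T+1)p\le\delta_0/4$. Consider a run in which none fails. If $w_k$ is positive on all nonzero rows, then $M(w_k)\succ0$. Hence $C_k$ satisfies (1) and is invertible, and $w_{k+1}$ is almost surely positive on the same rows. By induction this holds in every round.

Fix $i$ with $b_i\ne0$. Let $u_k$ be the unit vector along $C_k^\top b_i$, and put
$$X_k:=\frac{\|G_k\|_F^2}{d\,\|G_k^\top u_k\|_2^2}.$$
In round $k$, the upper bound in (1) gives $\|y\|_1=\mathrm{tr}(G_k^\top C_k^\top M(w_k)C_kG_k)\le\|G_k\|_F^2$. Therefore $\|C_k^\top b_i\|_2^2\le X_k\,w_{k+1,i}/w_{k,i}$. For every $x$,
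$$(1-\eta)\langle b_i,x\rangle^2\le(1-\eta)\|C_k^\top b_i\|_2^2\,\|C_k^{-1}x\|_2^2\le X_k\,\frac{w_{k+1,i}}{w_{k,i}}\;x^\top M(w_k)x,$$
where the first step is Cauchy–Schwarz and the second uses the lower bound in (1).

Take the geometric mean over $k=1,\dots,T$. The weight ratios telescope to $w_{T+1,i}/w_{1,i}\le n$. By AM–GM, the geometric mean of the quadratic forms is at most their average, which is $x^\top M(v)x$. Thus
$$(1-\eta)\langle b_i,x\rangle^2\le\Big(n\prod_{k=1}^TX_k\Big)^{1/T}x^\top M(v)x.\tag{4}$$

It remains to bound the product, which does not depend on $x$. Define $X_k$ on every run by taking $u_k:=e_1$ whenever it is otherwise undefined. The vector $u_k$ is determined before $G_k$ is drawn. By rotation invariance, the law of $X_k$ given the past is that of $\frac1d(1+\chi^2_{(d-1)s}/\chi^2_s)$, with independent chi-squared variables. Since $\mathbb E[1/\chi_s^2]=1/(s-2)$,
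$$\mathbb E[X_k\mid\text{past}]\le\frac s{s-2}\le\frac1{1-\eta}.$$
By Markov's inequality, $\prod_kX_k\le(4n/\delta_0)(1-\eta)^{-T}$ except with probability $\delta_0/(4n)$. By the choice of $T$, the coefficient on the right of (4) is then at most $e^\eta/(1-\eta)\le(1-\eta)^{-2}$. A union bound over $i$ finishes the proof. ∎

## 8 Conclusion

Under $\epsilon_0$-closeness, private John ellipsoid computation reduces to one sparse noisy release followed by a non-private iteration. This gives the guarantees sought in [LLS+25] under condition (3), which cannot be dropped. We have not determined the best dependence on $d$ in that condition.

## Appendix

**Roadmap.** Section A shows that both corrections are needed; the proof of Theorem 4.1 does not use it. Section B derives Theorem 4.1 and Corollary 4.2 from the lemmas above.

## A Counterexamples to the Original Statement

### A.1 The Original Algorithm Is Not Private

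Algorithm 1 of [LLS+25] starts from $w_{1,i}=d/n$. In each round it multiplies $w_{k,i}$ by a sketched estimate of $h_i(w_k)$ and by a noise factor $1+z_{k+1,i}\in[1/2,3/2]$. It averages all iterates, of which there are at least two, and rescales the average to a vector $v$ of sum $d$. It returns $V$ and $A^\top VA$.

**Proposition A.1** (Failure of privacy). *For every $\epsilon_0>0$, every noise scale, every $\epsilon>0$ and every $\delta<1$, that algorithm is not $(\epsilon,\delta)$-DP. This remains true if it returns only $v$.*

*Proof.* Let $A,A'$ be neighbors with $a_j'\ne\pm a_j$. The average includes $w_1$, so $v_j>0$ and hence $A'^\top VA'\ne A^\top VA$. The set of outputs $\{(V,Q):Q=A^\top VA\}$ therefore has probability $1$ on input $A$ and probability $0$ on input $A'$.

For the second claim, take $d=1$ and
$$A=(1,0,0)^\top,\qquad A'=(1,\epsilon_0,0)^\top.$$
Appending rows equal to $1$ gives an example for any $n\ge3$. In dimension one the update is $w_{k+1,i}=c_kw_{k,i}a_i^2(1+z_{k+1,i})$, where $c_k$ is common to all rows and almost surely positive. On input $A$, rows 2 and 3 both have weight zero after the first update, so $v_2=v_3$. On input $A'$, only row 3 does, so $v_2>v_3$ almost surely. ∎

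### A.2 No Algorithm Covers the Original Parameter Range

**Proposition A.2** (Lower bound). *Let $d=1$, $n\ge2$, $\xi,\delta_0\in(0,0.1)$ and $0<\epsilon_0\le\xi$. Consider an $(\epsilon,\delta)$-DP algorithm on inputs $A\in[1,1.2]^n$ that returns $v\ge0$ with $\sum_iv_i=1$. If $\Pr[h_i(v)\le1+\xi]\ge1-\delta_0$ for every such input and every $i$, then*
$$\epsilon_0\Lambda\le36\xi.$$

*Proof.* Let $A^{(j)}:=\mathbf 1+2\xi e_j$ and $t:=(1+2\xi)^2-1\ge4\xi$. On input $A^{(j)}$, if $v_j\le1/2$ then
$$h_j(v)=\frac{1+t}{1+tv_j}\ge\frac{1+4\xi}{1+2\xi}>1+\xi.$$
So the event $S_j:=\{v_j>1/2\}$ has probability at least $1-\delta_0$ on input $A^{(j)}$. These events are disjoint. Hence some $S_j$ with $j\ne1$ has probability at most $\delta_0/(n-1)\le2\delta_0/n$ on input $A^{(1)}$.

One can pass from $A^{(1)}$ to $A^{(j)}$ in $k:=2\lceil2\xi/\epsilon_0\rceil\le6\xi/\epsilon_0$ steps between neighbors. The privacy inequality $\pi\le e^\epsilon\pi'+\delta$ is equivalent to $\pi+\gamma\le e^\epsilon(\pi'+\gamma)$. Put $m:=\min\{1/(2\gamma),2n/\delta_0\}$. Then
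$$e^{k\epsilon}\ge\frac{1-\delta_0+\gamma}{2\delta_0/n+\gamma}\ge1+\frac{0.8}{4.5/m}\ge(1+m)^{1/6}=e^{\epsilon\Lambda/6}.$$
The first step applies privacy along the path. The second uses $1-\delta_0-2\delta_0/n\ge0.8$ and $2\delta_0/n+\gamma\le4.5/m$. The third uses $(1+m)^{1/6}\le1+m/6$. Thus $\Lambda\le6k\le36\xi/\epsilon_0$. ∎

These inputs have singular value in $[\sqrt n,1.2\sqrt n]$, so Theorem 4.1 applies to them with $L=40$. The sufficient condition (3) and the necessary condition above therefore differ by an absolute constant.

Now fix $n,\xi,\delta_0$ and any $\epsilon_0\le\xi$, however small. The theorem of [LLS+25] permits $\delta=\epsilon^2$ with $\epsilon\to0$. In this limit $\Lambda\to\infty$, so no algorithm satisfies both its accuracy claim and its privacy claim.

## B Proof of Main Theorem

*Proof of Theorem 4.1.* Each $w_k$ is nonnegative with sum $d$, and so is $v$.

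**Part 1.** The output is a function of $A+Z$ and independent randomness. Post-processing preserves privacy, so Lemma 6.1 applies.

**Part 2.** By Lemma 6.2, $J=0$ with probability at least $1-\delta_0/2$. In that case, for all $x$,
$$\|(B-A)x\|_\infty\le2\tau\sqrt d\,\|x\|_2\le\frac{2d\sqrt n\,\epsilon_0\Lambda}{\sigma_{\min}(A)}\|Ax\|_\infty\le\frac\eta{\sqrt d}\|Ax\|_\infty.$$
The second step uses $\sigma_{\min}(A)\|x\|_2\le\sqrt n\,\|Ax\|_\infty$, and the third uses (3). In particular, $B$ has rank $d$.

This is the first hypothesis of Lemma 5.1. Lemma 7.1 supplies the other two, except with probability $\delta_0/2$. Since $1-10\eta=1-\xi/2\ge1/(1+\xi)$, we obtain
$$\frac{\|Ax\|_\infty^2}{1+\xi}\le x^\top Qx\le x^\top A^\top VAx\le d\,\|Ax\|_\infty^2\qquad\text{for all }x.$$
By the identity in Section 3.2, this chain gives every claim in Part 2.

**Part 3.** Put $N:=\mathrm{nnz}(A)+J+d^\omega$, and note that $\log(d/p)=O(\ell)$. Step 1 costs $O(N)$ by Lemma 6.2. Each round costs $O(N\ell)$ to build $C_k$ and $O(Ns\log(1/\eta))$ to compute $BC_kG_k$, whose row norms give $y$. There are $T=O(\xi^{-1}\ell)$ rounds, and the final sketch costs $O(N\xi^{-2}\ell)$. The total is $O(N\xi^{-2}\ell^2)$. Both forms of the bound now follow from $\mathbb E[J]\le\delta_0/2$. ∎

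*Proof of Corollary 4.2.* Run Algorithm 1 without sketches. That is, take $G_k=I_d$, choose $C_k$ with $C_k^\top M(w_k)C_k=I$ by Cholesky factorization, take $H=M(v)$, and use $T=\lceil\eta^{-1}\log(2n)\rceil$ rounds. Then $X_k=1$ and $n^{1/T}\le e^\eta$, so (4) gives the inequality of Lemma 7.1 with certainty. The proofs of Parts 1 and 2 are unchanged.

The worst-case time is $O(nd^2T)$. This is $O(d^\omega T_0)$, because $L\epsilon_0\le1/n$ implies $T_0\ge\xi^{-2}n^2$. ∎

## References

[ABCP13] M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS 2013.

[ALP21] M. Aumüller, C. J. Lebeda, R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. CCS 2021.

[BH74] J. Bunch, J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 1974.

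[BV18] V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS 2018.

[CCL+15] D. Cheng, Y. Cheng, Y. Liu, R. Peng, S.-H. Teng. Efficient sampling for Gaussian graphical models via spectral sparsification. COLT 2015.

[CCLY19] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT 2019.

[Coh16] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. SODA 2016.

[CPST12] G. Cormode, C. M. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. ICDT 2012.

[CW13] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[EMNZ23] A. Epasto, V. Mirrokni, S. Narayanan, P. Zhong. $k$-means clustering with distance-based privacy. NeurIPS 2023.

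[GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[KKMN09] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.

[LLS+25] X. Li, Y. Liang, Z. Shi, Z. Song, J. Yu. Fast John ellipsoid computation with differential privacy optimization. CPAL 2025; arXiv:2408.06395.

[LYJ+26] X. Li, J. Yu, J. Jiang, J. Gao, A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082.

[MOS26] B. Mahpud, D. Omer, O. Sheffet. Differentially private approximation of the John ellipsoid. arXiv:2609.32606.

[NN13] J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.

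[RT08] V. Rokhlin, M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.

[SYYZ22] Z. Song, X. Yang, Y. Yang, T. Zhou. Faster algorithm for structured John ellipsoid computation. arXiv:2211.14407.

[Tit76] D. M. Titterington. Algorithms for computing D-optimal designs on a finite design space. Conference on Information Sciences and Systems, 1976.

[WY24] D. Woodruff, T. Yasuda. John ellipsoids via lazy updates. NeurIPS 2024; arXiv:2501.01801.
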